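\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{A Constant-Factor Approximation for Unit-Demand Envy-Free Pricing with Randomly Assigned Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In unit-demand envy-free pricing with unlimited supply, an auctioneer prices $m$ items to maximize the profit from $n$ bidders, each of whom buys at most one item. Under a standard complexity assumption, no ratio much better than $\log n$ is possible in the worst case. We show that this barrier disappears when values are assigned to items at random. Each bidder has an arbitrary list of $m$ values, which is matched to the items by his own independent, uniformly random permutation. We give a randomized polynomial-time algorithm whose expected profit is within an absolute constant factor of the expected optimal profit of the realized market. Nothing is assumed about the lists or about the relation between $n$ and $m$. In this model, every pricing chosen before the permutations are drawn may lose a factor $\Omega(\log n)$. The proof restricts prices to a geometric series and counts the resulting solutions. For the transposed model, in which the list of each item is shuffled among the bidders, a prophet inequality gives ratio $2$ in expectation.
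\end{abstract}

\keywords{pricing problem, envy-free allocations, unit-demand auctions, average-case analysis}

\section{Introduction}

An auctioneer who knows how much each bidder values each item must still decide what to charge. A low price wins bidders with small values, but it also attracts bidders who would have paid more for something else. The \emph{unit-demand envy-free pricing problem}, studied by Aggarwal et al.~\cite{AFMZ04} and Guruswami et al.~\cite{GHKKKM05}, asks for the best compromise. We consider it with unlimited supply, $n$ bidders and $m$ items.

Charging one price for all items gives an $\Oh(\log n)$-approximation, and little more can be done in the worst case. Briest~\cite{Briest08} gave evidence against a constant ratio. Chalermsook et al.~\cite{CCKK12} excluded ratio $\log^{1-\epsilon}(n+m)$ unless NP has quasi-polynomial-time algorithms. Both results hold even if every bidder has a single positive value, shared by all the items he wants.

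Constant ratios are known when the number of items is fixed~\cite{HK05} or each bidder wants a bounded number of them~\cite{BB07}. The limits of the second restriction are studied in~\cite{CLN13,Lee15}. Chawla, Hartline, and Kleinberg~\cite{CHK07} obtained a constant ratio for a Bayesian problem, in which a bidder is drawn from a known product distribution; see also~\cite{CD11,CHMS10}. Their benchmark is the best pricing chosen \emph{before} the values are drawn. In envy-free pricing the values are part of the input, and the optimum may exploit every accident of the draw.

Fernandes, Ferreira, Franco, and Schouery~\cite{FFFS13} approached the hardness in two ways. They designed random generators of markets, on which they tested integer programming formulations. They also looked for a variant with a constant ratio by restricting prices to a geometric series, and found that this variant is as hard as the original, up to a constant factor. Their two approaches suggest a question. Is the problem approximable within a constant when the values are arbitrary, but the items that receive them are random?

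\subsection{Our Results}

We show that it is. In a \emph{bidder-shuffled market}, an adversary writes a list of $m$ values for every bidder, and each list is then matched to the items by an independent uniform permutation. We give a randomized polynomial-time algorithm whose expected profit is a constant fraction of the expected optimum of the realized market (Theorem~\ref{thm:main}). The constant is absolute. Bidders may differ arbitrarily in wealth, in the number of items they want and in how their values decay. The result covers, in particular, markets in which each bidder draws his values independently from his own unknown distribution. The model is analogous to the random assignment model for the matroid secretary problem~\cite{BIK07,Soto13}. To our knowledge, no constant ratio was known for it, even with a single positive value per bidder.

The usual bounds are too weak here. If bidder $r$ values every item at $1/r$, the optimum is $1$ while the sum of the bidders' largest values is about $\ln n$. In other shuffled markets, the optimum exceeds the expected profit of every pricing chosen in advance by a factor $\Omega(\log n)$. We determine the expected optimum up to a constant factor as the sum of three computable quantities (Theorem~\ref{thm:formula}). They correspond to a single price, to a pricing that ignores the permutations, and to a sweep that keeps cheap items away from selected rich bidders.

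Geometric prices are the main tool. Let $R$ be the profit of the best single price. After rounding, the sales above a price $P$ can be described with $\Oh(R/P)$ bits. This number falls geometrically as $P$ grows, while our bound on the description of the set of items of price at most $P$ can only rise. So the two cross at most once. Below the crossing, the optimum has too few choices of items to gain much from the draw. Above it, the optimum has too few choices of bidders to do much better than a greedy sweep.

We also consider \emph{item-shuffled markets}, which include the Popularity generator of~\cite{FFFS13}. This case is much easier, and known techniques give ratio $2$ in expectation (Theorem~\ref{thm:items}).

Section~\ref{sec:model} defines the models, and Sect.~\ref{sec:geometric} treats geometric prices. The algorithm is in Sect.~\ref{sec:alg} and the matching bound on the optimum is in Sect.~\ref{sec:bound}. Section~\ref{sec:items} deals with item-shuffled markets, and Sect.~\ref{sec:final} discusses what remains open.

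\section{Model and Notation}\label{sec:model}

Let $I$ be a set of $m$ items and $B$ a set of $n$ bidders. The input is a non-negative rational matrix $v$, where $v_{ib}$ is the value of item $i$ to bidder $b$.

\begin{definition}
A \emph{pricing} $p$ gives each item a non-negative price. Bidder $b$ buys an item that maximizes his \emph{utility} $v_{ib}-p_i$, provided this maximum is non-negative, with ties resolved toward the higher price. The total payment is $\sol(p)$, and $\opt=\max_p\sol(p)$.
\end{definition}

\begin{definition}
In a \emph{bidder-shuffled market}, each bidder $b$ has a fixed list $a_{b1}\ge\dots\ge a_{bm}\ge0$ and a uniformly random order $\sigma_b(1),\dots,\sigma_b(m)$ of $I$. The orders are independent, and $b$ values item $\sigma_b(r)$ at $a_{br}$.
\end{definition}

\begin{definition}
In an \emph{item-shuffled market}, each item $i$ has a fixed list $c_{i1}\ge\dots\ge c_{in}\ge0$ and a uniformly random order of $B$. The orders are independent, and the $r$-th bidder in the order of $i$ values $i$ at $c_{ir}$.
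\end{definition}

Let $S_b=\max_i v_{ib}$ and $V=\max_b S_b$, and assume $V>0$. To \emph{withdraw} an item is to price it above $V$. The best single price earns
\[ R=\max_{q>0}\ q\,|\{b:S_b\ge q\}|. \]
Under any pricing, each item earns at most $R$. Hence
\begin{equation}\label{eq:basic}
V\le R\le\opt\le mR .
\end{equation}
In a bidder-shuffled market, $S_b$, $V$ and $R$ are not random. An algorithm can recover the lists by sorting each bidder's values. We allow algorithms to toss coins of rational bias, and probabilities refer to both the orders and the coins.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given the matrix $v$ of a bidder-shuffled market, returns a pricing $p$ with
\[ \E[\opt]\le 20000\cdot\E[\sol(p)]. \]
Given also a rational $\delta\in(0,1)$, a variant of it achieves $\opt\le\Oh(\delta^{-3})\,\sol(p)$ with probability at least $1-\delta$.
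\end{theorem}

We have not optimized the constant. By~\eqref{eq:basic}, a single price suffices if $m\le3$. Until Sect.~\ref{sec:items}, the market is bidder-shuffled and $m\ge4$.

\section{Geometric Prices}\label{sec:geometric}

Let $L=1+\lceil\log_3n\rceil$ and $\D=\{V/3^j:1\le j\le L\}$. We often use that distinct elements of $\D$ sum to at most $3/2$ times the largest of them. In particular, all of $\D$ sums to at most $V/2$.

\begin{definition}
A \emph{deal} $s$ consists of a bidder $b$, a price $P_s\in\D$, and a positive integer multiple $\theta$ of $P_s$ with $\theta+P_s\le S_b$. Its sets of \emph{good} and \emph{tempting} items are
\[ G_s=\{i:v_{ib}\ge\theta+P_s\}\qquad\text{and}\qquad H_s=\{i:v_{ib}>\theta\}. \]
A \emph{profile} is a set $A$ of deals with distinct bidders, and $\val(A)=\sum_{s\in A}P_s$. The profile is \emph{above} $P$ if all its prices exceed $P$.
\end{definition}

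There are $\Oh(n^2)$ deals, because $3^L<9n$. The set of deals and the sizes $g_s=|G_s|$ and $h_s=|H_s|$ depend only on the lists. We have $1\le g_s\le h_s$, and $G_s$ and $H_s$ consist of the first $g_s$ and $h_s$ items of $\sigma_b$.

\begin{definition}
A \emph{chain} is a family of sets $X_P\subseteq I$, for $P\in\D$, that grows with~$P$. We put $X_{P/3}=\emptyset$ for the least $P\in\D$. The chain \emph{closes} a deal $s$ of price $P$ if $G_s\cap X_P\ne\emptyset$ and $H_s\cap X_{P/3}=\emptyset$.
\end{definition}

A chain defines a pricing: the items in $X_P\setminus X_{P/3}$ cost $P$, and items outside the chain are withdrawn. If the chain closes $s$, then the bidder of $s$ pays at least~$P_s$. Indeed, some good item gives him utility at least $\theta>0$, and every item cheaper than $P_s$ gives him less than $\theta$.

The next lemma is a converse. It is a form of the rounding to geometric prices in~\cite{AFMZ04,FFFS13}. Similar layered structures appear in~\cite{BK11,CLN13}.

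\begin{lemma}\label{lem:round}
For every $v$, some chain closes all deals of a profile $A$ with $\opt\le18\val(A)+R$.
\end{lemma}
\begin{proof}
Let $p$ be optimal and, for $P\in\D$, let $I_P=\{i:3P\le p_i<9P\}$. A sold item outside these sets costs less than $V3^{1-L}\le V/n$, so such items earn at most $V\le R$ in total. Keep the prices $V/3^j$ with $j$ even, or those with $j$ odd, so that their sets $I_P$ earn at least $(\opt-R)/2$. Let $X_P$ be the union of the sets $I_Q$ with $Q$ kept and $Q\le P$.

Suppose that $b$ buys $i\in I_P$ with utility $u$, where $P$ is kept. Let $\theta$ be the multiple of $P$ in $[u+P,u+2P)$. Then $v_{ib}\ge u+3P>\theta+P$, so $(b,P,\theta)$ is a deal for which $i$ is good. An item $k\in X_{P/3}$ belongs to some $I_Q$ with $Q\le P/9$. Thus $p_k<P$ and $v_{kb}\le u+p_k<\theta$. The chain therefore closes the deal. Since $p_i<9P$, these deals form the required profile. \qed
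\end{proof}

What we gain from rounding is that there are few profiles above any given price.

\begin{lemma}\label{lem:count}
For $P\in\D$, there are at most $e^{R/(2P)}$ profiles above $P$, and each has at most $R/(6P)$ deals.
\end{lemma}
\begin{proof}
Only bidders with $S_b\ge6P$ have deals of price above $P$, and their number $N$ is at most $R/(6P)$. Such a bidder has at most $S_b/(3P)-1$ deals of price $3P$, and at most $S_b/(3^jP)$ of price $3^jP$ for each $j\ge2$. Including the option of no deal, he has at most $S_b/(2P)$ options. The $r$-th largest $S_b$ is at most $R/r$. So the number of profiles is at most $(R/(2P))^N/N!\le e^{R/(2P)}$. \qed
\end{proof}

\section{The Algorithm}\label{sec:alg}

The algorithm computes three pricings and returns the most profitable on $v$. The first is the best single price. We now describe the other two.

\subsection{Blind Pricing}

For $Y\subseteq X\subseteq I$, let $N_P(Y,X)$ be the number of bidders who have a deal $s$ of price $P$ with $G_s\cap X\ne\emptyset$ and $H_s\cap Y=\emptyset$. For fixed sets, this is a sum of independent indicators. Its mean depends only on the sizes of the sets, and we denote it by $\mu_P(|Y|,|X|)$. Define
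\[ \Lambda=\max_{\text{chains }X}\ \sum_{P\in\D}P\,\mu_P(|X_{P/3}|,|X_P|). \]

\begin{lemma}\label{lem:blind}
From the lists alone, one can compute in polynomial time a pricing of expected profit at least $2\Lambda/3$.
\end{lemma}
\begin{proof}
Whether $b$ is counted in $N_P(Y,X)$ depends only on the first positions $r_X\le r_Y$ at which $\sigma_b$ meets $X$ and $Y$. For $x\le y$, the event $\{r_X>x,\ r_Y>y\}$ says that the first $x$ items avoid $X$ and the next $y-x$ avoid $Y$. Its probability is a product of two hypergeometric probabilities. These numbers determine the joint law of $r_X$ and $r_Y$, so $\mu_P$ is computable in polynomial time.

Dynamic programming over the pairs $(P,|X_P|)$ finds sizes that attain $\Lambda$. Use prefixes of these sizes in a fixed order of $I$ as the chain. A bidder who is counted at several prices pays at least the largest, which is at least $2/3$ of their sum. \qed
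\end{proof}

\subsection{The Sweep}

The sweep closes deals from the highest price to the lowest. Once a deal is accepted, its tempting items can no longer receive a lower price. A linear program decides how fast the items may be used up.

The \emph{load} of a deal is $\ell_s=\ln\bigl(m/(m-h_s)\bigr)$. A deal is \emph{usable} if its load is finite, that is, if $h_s<m$. For each usable deal we compute a rational $w_s$ with $\ell_s\le w_s\le1.01\,\ell_s$.

\begin{definition}
A \emph{schedule} gives each $P\in\D$ a power of two $z_P$ with $2\le z_P\le\log_2m$, so that $z_P\ge z_Q$ whenever $P\le Q$. For a schedule, let
\[ m_P=m2^{-z_P}\qquad\text{and}\qquad\alpha_s=\tfrac12\min\{1,\ g_s2^{-z_{P_s}}\}. \]
\end{definition}

The number $m_P\ge1$ is how many items we hope to have left at price $P$. The following program has one variable for each usable deal.
\begin{align}
\text{maximize}\quad&\sum_sP_sy_s\notag\\
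\text{subject to}\quad&\sum_{s\text{ deal of }b}y_s/\alpha_s\le1,&&\forall b\in B,\label{lp:bidder}\\
&\sum_{s:\,P_s>P}\bigl(w_s+1/m_{P_s}\bigr)y_s\le z_P/6,&&\forall P\in\D,\label{lp:load}\\
&y\ge0.\notag
\end{align}
Let $\Gamma$ be its largest optimal value over all schedules. A schedule is a monotone sequence of length $L$ with at most $\log_2\log_2m$ possible values, so there are at most $2^L\log_2m=\Oh(n\log m)$ schedules. We can thus find a schedule and a solution $y$ attaining $\Gamma$ in polynomial time, using the lists alone.

The sweep has a rational parameter $\eta\in(0,1]$.
\begin{enumerate}
\item Each bidder independently draws at most one of his deals, drawing $s$ with probability $\eta y_s/\alpha_s$. Set $U=I$.
\item For each $P\in\D$ in decreasing order, let $U_P$ be a copy of the current set $U$. If $|U_P|<m_P$, \emph{skip} $P$. Otherwise, go through the drawn deals $s$ of price $P$ in a fixed order. If $G_s$ meets $U_P$, \emph{accept} $s$ with probability $\alpha_s/\beta_s$, where
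\[ \beta_s=1-\binom{m-|U_P|}{g_s}\Big/\binom{m}{g_s}. \]
On accepting $s$, give price $P$ to an item of $G_s\cap U_P$ and remove $H_s$ from $U$.
\item Withdraw the items that have no price.
\end{enumerate}
Step 2 is well defined, since $\beta_s\ge1-\exp(-g_s2^{-z_P})\ge\alpha_s$.

\begin{lemma}\label{lem:sweep}
The profit of the sweep is at least $\sum_bY_b-Y'$, where the $Y_b\in[0,V]$ are independent, $Y'\ge0$, $\E[\sum_bY_b]=\eta\Gamma$, and $\E[Y']\le\eta^2\Gamma/2$. In particular, for $\eta=1$ the expected profit is at least $\Gamma/2$.
\end{lemma}
\begin{proof}
A priced item leaves $U$, so it never gets two different prices. No tempting item of an accepted deal $s$ gets a price below $P_s$. So all accepted deals are closed.

Nothing before the turn of bidder $b$ depends on $\sigma_b$. Hence $\beta_s$ is the conditional probability that $G_s$ meets $U_P$. A drawn deal $s$ whose price is not skipped is thus accepted with probability exactly $\alpha_s$, whatever the past. If its price is skipped, call $s$ \emph{lost} with probability $\alpha_s$, using a fresh coin. Let $Y_b$ be the price of the deal of $b$ if it is accepted or lost, and $0$ otherwise. These variables are independent, and their sum has mean $\eta\Gamma$. Let $Y'$ be the total price of the lost deals. It remains to show that, given that $s$ is drawn, $P_s$ is skipped with probability at most $\eta/2$.

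Let $J$ count the marked elements in a uniform $d$-subset of an $N$-set with $x$ marked elements. By Vandermonde's identity,
\begin{equation}\label{eq:hyper}
\E\Bigl[\frac1{J+1}\Bigr]=\frac{\sum_{j\ge0}\binom{x+1}{j+1}\binom{N-x}{d-j}}{(x+1)\binom Nd}\le\frac{N+1}{(x+1)(d+1)}.
\end{equation}

Consider the potential $\Phi=\ln\bigl((m+1)/(|U|+1)\bigr)$, which starts at $0$ and never decreases. Condition on the past and on the acceptance of a deal $s$ with bidder $b$ and price $P$. Let $x=|U|$ just before this acceptance. Reveal $\sigma_b$ up to its first item in $U_P$, at a position $r\le g_s$. This item is uniform in $U_P$, and the earlier ones are outside $U$. So the number $x'$ of unrevealed items of $U$ is $x-1$ with probability $x/|U_P|$, and $x$ otherwise.

The new $U$ consists of those of the $x'$ items that fall in the last $m-h_s$ positions. Apply~\eqref{eq:hyper} with $N=m-r$ and $d=m-h_s$. By Jensen's inequality, the expected increase of $\Phi$ is at most
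\[ \ell_s+\E\Bigl[\ln\frac{x+1}{x'+1}\Bigr]\le\ell_s+\frac1{|U_P|}\le w_s+\frac1{m_P}. \]

Now condition only on a given deal of price $P$ being drawn. Every deal $s$ of higher price is accepted with probability at most $\eta y_s$. By~\eqref{lp:load}, the expected potential on reaching $P$ is at most $\eta z_P/6$. If $P$ is skipped, then $|U_P|+1<2m_P$, and so $\Phi>(z_P-1)\ln2>z_P/3$. Markov's inequality completes the proof. \qed
\end{proof}

\section{Bounding the Optimal Profit}\label{sec:bound}

\begin{theorem}\label{thm:formula}
In every bidder-shuffled market with $m\ge4$,
\[ \max\{R,\ 2\Lambda/3,\ \Gamma/2\}\ \le\ \E[\opt]\ \le\ 136R+36\Lambda+9000\Gamma . \]
\end{theorem}

The first inequality was proved above. For the second, let $\varphi(t)=t\ln(em/t)$, with $\varphi(0)=0$. This function increases on $[0,m]$ and satisfies $\varphi(t)\ge t$ and $\binom mt\le e^{\varphi(t)}$.

For each outcome of the orders, fix a chain $X$ and a profile as in Lemma~\ref{lem:round}. Call $P\in\D$ \emph{low} if $P\varphi(|X_P|)\le R$. Every price below a low price is low. Let $P^*$ be the least price that is not low, if there is one, and call the prices above it \emph{high}. Let $A_{\rm low}$ and $A_{\rm high}$ be the deals of the profile with low and high prices. The bidders with deals of price $P^*$ have $S_b\ge2P^*$, so these deals are worth at most $R/2$. Therefore
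\begin{equation}\label{eq:split}
\opt\le18\val(A_{\rm low})+18\val(A_{\rm high})+10R .
\end{equation}
The chain, the profile and $P^*$ all depend on the orders. The estimates below hold simultaneously for all their possible values.

\subsection{Low Prices}

\begin{lemma}\label{lem:low}
$\E[\val(A_{\rm low})]\le2\Lambda+5R$.
\end{lemma}
\begin{proof}
For $P\in\D$, let
\[ Z_P=\sum_{Y\subseteq T\subseteq I}\exp\bigl(N_P(Y,T)-2\mu_P(|Y|,|T|)-3\varphi(|T|)\bigr). \]
The term with $T=\emptyset$ shows that $Z_P\ge1$. A sum $N$ of independent indicators with mean $\mu$ satisfies $\E[e^N]\le e^{2\mu}$. Hence
\[ \E[Z_P]\le\sum_{t=0}^m\binom mt2^te^{-3\varphi(t)}\le\sum_{t\ge0}(2/e^2)^t<2, \]
and $\E[\ln Z_P]\le1$. Each term of $Z_P$ is at most $Z_P$, so
\[ \val(A_{\rm low})\le\sum_{P\text{ low}}P\,N_P(X_{P/3},X_P)\le2\Lambda+3\sum_{P\text{ low}}P\varphi(|X_P|)+\sum_{P\in\D}P\ln Z_P . \]
If $Q$ is the largest low price, the middle sum is at most $\frac32Q\varphi(|X_Q|)\le\frac32R$. The last sum has mean at most $V/2\le R/2$. \qed
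\end{proof}

\subsection{High Prices}

Here we compare a greedy procedure with a first-moment bound, as is classical for independent sets in random graphs~\cite{GM75}. For a profile $A$, let
\[ \ell(A)=\sum_{s\in A}\ell_s\qquad\text{and}\qquad F(A)=I\setminus\bigcup_{s\in A}H_s . \]
The items of $F(A)$ are those that tempt no deal of $A$. For a fixed profile, their expected number is $me^{-\ell(A)}$. We first limit what can be gained by choosing the profile after seeing the orders.

\begin{lemma}\label{lem:free}
With probability at least $1-1/(12m)$, the following holds. For every $P\in\D$ and every profile $A$ above $P$ with $\varphi(|F(A)|)>R/P$, we have $|F(A)|\le me^{1-\ell(A)/4}$.
\end{lemma}
\begin{proof}
A violation with $|F(A)|=t$ has $t\ge1$ and $t\,\ell(A)>4\varphi(t)$. Fix $t$. All relevant profiles are above the least $P\in\D$ with $\varphi(t)>R/P$. By Lemma~\ref{lem:count}, there are at most $e^{\varphi(t)/2}$ of them. There are at most $e^{\varphi(t)}$ sets of $t$ items. A fixed such set lies in $F(A)$ with probability at most $\prod_{s\in A}(1-h_s/m)^t=e^{-t\ell(A)}$, since the bidders of $A$ are distinct. So a violation has probability at most
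\[ \sum_{t=1}^me^{-5\varphi(t)/2}\le m(em)^{-5/2}\le\frac1{12m}, \]
as claimed. \qed
\end{proof}

When $F(A)$ is small, a bidder with few good items rarely has one in $F(A)$. The optimum may look for the bidders who do, and our next lemma bounds their number.

For $P\in\D$, consider the bidders who have a usable deal of price $P$. For each of them, fix such a deal of least load, his \emph{lightest} deal of price $P$. The \emph{$P$-queue} lists these bidders by non-decreasing load of their lightest deals, with ties broken in a fixed way. It depends only on the lists. A bidder is \emph{$(A,z)$-lucky} if he has no deal in $A$ and one of the first $2^z$ items of his order belongs to $F(A)$.

\begin{lemma}\label{lem:lucky}
For $P\le Q$ in $\D$, there is a random variable $\zeta_{P,Q}\ge0$ of mean at most $1$ with the following property. Let $z$ be a power of two with $4\le z\le\log_2m$, and let $A$ be a profile above $Q$ with $|F(A)|\le me^{-3z}$. Then, for every $r\ge1$, the number of $(A,z)$-lucky bidders among the first $r$ of the $P$-queue is at most
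\[ \frac r{z2^z}+\frac R{2Qz}+1+\frac{\zeta_{P,Q}}4 . \]
\end{lemma}
\begin{proof}
For any profile $A$ above $Q$, let $M(z,A,r)$ be this number if $|F(A)|\le me^{-3z}$, and $0$ otherwise. Condition on the orders of the bidders of $A$, which determine $F(A)$. Then $M(z,A,r)$ is a sum of at most $r$ independent indicators, each of mean at most $2^ze^{-3z}\le e^{-2z}$. As $z\ge4$,
\[ \E\bigl[e^{zM(z,A,r)}\bigr]\le(1+e^{-z})^r\le\exp(r2^{-z}/2). \]
Define
\[ Z=1+\sum_{z,A,r}\exp\bigl(zM(z,A,r)-r2^{-z}-R/(2Q)-z\bigr). \]
By Lemma~\ref{lem:count},
\[ \E[Z]\le1+\sum_ze^{-z}\sum_{r\ge1}\exp(-r2^{-z}/2)\le1+2\sum_{z=4,8,16,\dots}(2/e)^z<2 . \]
Take $\zeta_{P,Q}=\ln Z$. Every exponent in the definition of $Z$ is at most $\zeta_{P,Q}$, and dividing by $z$ gives the bound. \qed
\end{proof}

We now turn $A_{\rm high}$ into solutions of the linear program. A deal with many good items can be used directly. A deal with few good items is replaced by a large group of deals of no greater load, each with a small weight.

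\begin{lemma}\label{lem:high}
$\E[\val(A_{\rm high})]\le500\Gamma+2R$.
\end{lemma}
\begin{proof}
Write $A=A_{\rm high}$. Since $\val(A)\le\opt\le mR$, the outcomes excluded in Lemma~\ref{lem:free} contribute at most $R/12$. Fix any other outcome with $A\ne\emptyset$.

\smallskip\noindent\emph{A schedule.}
For $P\in\D$, let $A_P=\{s\in A:P_s>P\}$ and $F_P=F(A_P)$. The chain closes all deals of $A$, so $F_P$ contains both $X_P$ and $X_{P^*}$. In particular, $\varphi(|F_P|)>R/P^*$. Thus $F_P\ne\emptyset$, and all deals of $A$ are usable. As $A_P$ is above $P^*$, Lemma~\ref{lem:free} gives $|F_P|\le me^{1-\ell(A_P)/4}$.

Let $z_P\ge2$ be the least power of two with $\ell(A_P)\le32z_P$. If $z_P\ge4$, then $\ell(A_P)>16z_P$, and so
\begin{equation}\label{eq:small}
1\le|F_P|\le me^{-3z_P}.
\end{equation}
Together with $m\ge4$, this shows that $z_P\le\log_2m$ for all $P$. So $z$ is a schedule.

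Lemma~\ref{lem:count} gives, for every $P$,
\[ |A|\le R/(6P^*)\le\varphi(|F_P|)/6\le m_P . \]
For the last step, use $\varphi\le m$ if $z_P=2$, and $\varphi(|F_P|)\le(1+3z_P)me^{-3z_P}$ otherwise. It follows that a vector $y\ge0$ satisfies~\eqref{lp:load} whenever
\begin{equation}\label{eq:enough}
\sum_sy_s\le\frac{|A|}{200}\qquad\text{and}\qquad\sum_{s:\,P_s>P}\ell_sy_s\le\frac{\ell(A_P)}{200}\quad\text{for all }P.
\end{equation}
Indeed, the left side of~\eqref{lp:load} is then at most $(1.01\cdot32z_P+1)/200\le z_P/6$.

\smallskip\noindent\emph{Broad deals.}
Call $s\in A$ \emph{broad} if $z_{P_s}=2$ or $g_s\ge2^{z_{P_s}}$, and \emph{narrow} otherwise. A broad deal has $\alpha_s\ge1/8$. Setting $y_s=1/200$ on the broad deals and $0$ elsewhere satisfies~\eqref{lp:bidder} and~\eqref{eq:enough}. So the broad deals are worth at most $200\Gamma$.

\smallskip\noindent\emph{Narrow deals.}
Consider a price $P$ with $z=z_P\ge4$. Let $Q$ be the largest price with $z_Q=z$, and put
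\[ k_P=\Bigl\lceil\frac R{2Qz}+1+\frac{\zeta_{P,Q}}4\Bigr\rceil . \]
Suppose that there are $f$ narrow deals of price $P$, with bidders at positions $r_1<\dots<r_f$ of the $P$-queue. Each has fewer than $2^z$ good items, one of which lies in $X_P\subseteq F_Q$. None of these bidders has a deal in $A_Q$, so they are all $(A_Q,z)$-lucky. By~\eqref{eq:small} for $Q$ and Lemma~\ref{lem:lucky}, $x\le r_x/(z2^z)+k_P$ for all $x\le f$. Hence
\[ r_{x+k_P}\ge xz2^z\qquad\text{for }1\le x\le f-k_P. \]

Cut $\max\{f-k_P,0\}$ consecutive groups of $z2^z$ bidders from the front of the $P$-queue. Give weight $1/(z2^z)$ to the lightest deal of price $P$ of each of these bidders. No member of group $x$ comes after position $r_{x+k_P}$, so his load is at most that of the narrow deal at that position. Thus the total weight is $\max\{f-k_P,0\}$, and the weighted load is at most the total load of the narrow deals of price $P$.

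Do this for all $P$ with $z_P\ge4$. For each bidder and each $z$, keep only his weighted deal of highest price among those with $z_P=z$. These deals have equal weights and distinct prices, so at least $2/3$ of the weighted value is kept. Let $y$ be the remaining weights divided by $200$. Then~\eqref{eq:enough} holds. Since $\alpha_s\ge2^{-z_{P_s}}/2$, the left side of~\eqref{lp:bidder} is at most $\frac1{200}\sum_{z=4,8,\dots}2/z\le1$. So $y$ is feasible, and the narrow deals are worth at most
\[ 300\Gamma+\sum_{P:\,z_P\ge4}Pk_P . \]

The prices with $z_P=z$ share the same $Q$ and sum to at most $3Q/2$. Therefore
\[ \sum_{P:\,z_P\ge4}Pk_P\le\sum_{z=4,8,\dots}\frac{3R}{4z}+2\sum_{P\in\D}P+\frac14\sum_{P\le Q}P\zeta_{P,Q}, \]
where the last sum is over all pairs $P\le Q$ in $\D$. The right side does not depend on the choice of $A$. As $\sum_{j\ge1}j3^{-j}=3/4$, its mean is at most $3R/8+V+3V/16$. Adding the $R/12$ from the excluded outcomes leaves the error below $2R$. \qed
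\end{proof}

\subsection{Consequences}

Substituting Lemmas~\ref{lem:low} and~\ref{lem:high} into~\eqref{eq:split} proves Theorem~\ref{thm:formula}. With $\eta=1$, the best of our three pricings has expected profit at least $\max\{R,2\Lambda/3,\Gamma/2\}$. Its ratio is thus at most $136+54+18000<20000$. This is the first part of Theorem~\ref{thm:main}. The second part is proved in Appendix~\ref{app:prob}.

\begin{corollary}\label{cor:ext}
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds if all $v_{ib}$ are independent and the distribution of $v_{ib}$ depends only on $b$. The algorithm need not know the distributions.
\item[(b)] Suppose that $I$ is partitioned into $K$ known categories, and that the restriction of the market to each category is bidder-shuffled. Then ratio $\Oh(K)$ in expectation is achievable in randomized polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
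In (a), the market is bidder-shuffled once we condition on the sorted lists. In (b), withdrawing all items outside a category does not lower the payment of a bidder who bought inside it. So $\opt$ is at most the sum of the optima of the $K$ restrictions. Run the algorithm on each restriction and keep the best result. \qed
\end{proof}

Neither $\Lambda$ nor $\Gamma$ can be left out of Theorem~\ref{thm:formula}. The proof of the next statement is in Appendix~\ref{app:examples}.

\begin{theorem}\label{thm:needed}
For infinitely many $n$, there are bidder-shuffled markets in which $\E[\opt]$ is $\Omega(\log n)$ times the expected profit of any pricing chosen independently of the orders, and hence $\Omega(\log n)\cdot(R+\Lambda)$. For infinitely many $n$, there are others in which $\E[\opt]=\Omega(\log n)\cdot(R+\Gamma)$.
\end{theorem}

\section{Item-Shuffled Markets}\label{sec:items}

The Popularity generator of~\cite{FFFS13} repeatedly joins a uniformly chosen bidder to an item chosen according to its degree. It then draws the values of each item around a market price. Assume that repeated edges are discarded and that negative values are replaced by zero. The distribution of the output does not change if the bidders are permuted separately for each item. So, given the sorted lists of the items, the market is item-shuffled.

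In such markets, seeing the orders is worth at most a factor of $2$. The proof uses an ex ante relaxation and a threshold from prophet inequalities, both standard in Bayesian pricing~\cite{Alaei14,CHMS10,KW12}. We only observe that, applied to the lists, the relaxation bounds the optimum of every realization.

\begin{theorem}\label{thm:items}
For item-shuffled markets, a deterministic polynomial-time algorithm returns a pricing $p$ with $\E[\opt]\le2\,\E[\sol(p)]$.
\end{theorem}
\begin{proof}
An item $i$ sold to $d_i\ge1$ bidders costs at most $c_{id_i}$. So $\opt$ is always at most
\[ \Psi=\max\Bigl\{\sum_{i:\,d_i\ge1}d_ic_{id_i}\ :\ d\in\{0,\dots,n\}^I,\ \sum_id_i\le n\Bigr\}. \]
Find a maximizer $d$ from the lists by dynamic programming, and let $\tau=\Psi/(2n)$. Offer item $i$ at price $p_i=c_{id_i}$ if $d_i\ge1$ and $c_{id_i}\ge\tau$, and withdraw it otherwise.

Say that an offered item $i$ \emph{marks} the first $d_i$ bidders in its order. It gives non-negative utility to these bidders and non-positive utility to the others. Hence a marked bidder pays at least $\tau$, and he pays at least $p_i$ if only $i$ marks him. Let $\pi$ be the probability that a given bidder is unmarked. By independence, he is marked by $i$ alone with probability at least $\pi d_i/n$. His expected payment is at least
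\[ (1-\pi)\tau+\pi\sum_{i\text{ offered}}\frac{d_i}n(p_i-\tau)\ge(1-\pi)\tau+\pi\Bigl(\frac\Psi n-\tau\Bigr)=\tau . \]
Summing over the bidders gives $\E[\sol(p)]\ge\Psi/2$. \qed
\end{proof}

\section{Final Remarks}\label{sec:final}

Take any valuation matrix and shuffle independently either the values of each bidder or the values of each item. In both cases, the optimal profit becomes approximable within a constant factor in expectation. The near-logarithmic hardness of the problem therefore depends on how the values are arranged, and cannot come from their magnitudes or from the degrees on one side alone.

Our constant for bidder-shuffled markets is too large to be a practical guarantee, and we do not know whether an approximation scheme exists. Neither shuffled model contains the Characteristics or Neighborhood generators of~\cite{FFFS13}, where similar items attract the same bidders. We also leave open whether a constant ratio is possible when bidders have arbitrary lists and items have arbitrary popularities at the same time. Corollary~\ref{cor:ext}(b) handles a bounded number of kinds of items.

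\appendix

\section{Proof of the Second Part of Theorem~\ref{thm:main}}\label{app:prob}

Run the algorithm with $\eta=\delta/11$. Consider a sum of independent variables in $[0,V]$ with mean $\mu$. If $\mu\le V/\eta$, the single price already earns $R\ge\eta\mu$. Otherwise the variance is at most $V\mu\le\eta\mu^2$. By Chebyshev's inequality, the sum is then at least $\mu/2$, except with probability $4\eta$.

Apply this to the profit of the blind pricing, where $\mu\ge2\Lambda/3$, and to $\sum_bY_b$ in Lemma~\ref{lem:sweep}, where $\mu=\eta\Gamma$. By Markov's inequality, $Y'\le\eta\Gamma/4$ except with probability $2\eta$, and $\opt\le\E[\opt]/\eta$ except with probability $\eta$. Since $\eta<1/4$, with probability at least $1-11\eta$ we have both
\[ \sol(p)\ge\max\{R,\ 2\eta\Lambda/3,\ \eta^2\Gamma\}\qquad\text{and}\qquad\opt\le\E[\opt]/\eta . \]
Theorem~\ref{thm:formula} then gives $\opt\le\Oh(\eta^{-3})\,\sol(p)$. \qed

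\section{Proof of Theorem~\ref{thm:needed}}\label{app:examples}

For the first family, let $m=n$. Bidder $r\in\{1,\dots,n\}$ values one item at $1/r$ and the others at $0$. A fixed pricing has expected profit $\frac1m\sum_ip_i\,|\{r:1/r\ge p_i\}|\le1$. So $R=1$, and $\Lambda\le3/2$ by Lemma~\ref{lem:blind}. With probability $(1-1/n)^{n-1}\ge1/e$, bidder $r$ is the only one who wants his item. All such bidders can be charged their full values at once. Hence $\E[\opt]\ge(\ln n)/e$.

For the second family, let $m=3^k$ with $k\ge2$. For $j=1,\dots,k$, create $m^23^{k-j}$ bidders who value $3^{k-j}$ items at $3^j$ and the others at $0$. Then $n\le m^3$, $V=m$, and $R\le\frac32m^3$. The deals with the least price of $\D$ contribute at most $V$ to the linear program. Constraint~\eqref{lp:load} for that price bounds the total weight of all other deals by $m\log_2m$. So $\Gamma\le m+m^2\log_2m\le2m^3$.

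Fix nested sets $T_1\subset\dots\subset T_k$ with $|T_j|=3^j$, let $T_0=\emptyset$, and price the items of $T_j\setminus T_{j-1}$ at $3^j$. A bidder of group $j$ wants an item of $T_j$ with probability at least $1-1/e$, and an item of $T_{j-1}$ with probability at most $1/3$. He therefore pays $3^j$ with probability more than $1/4$. Thus $\E[\opt]\ge km^3/4$, where $k\ge\frac13\log_3n$. \qed

\end{document}
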